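# A Nonmonotone Line Search Method and Local Minimizers of Kurdyka–Łojasiewicz Stochastic Problems: the Sample Size Threshold $\log^2 i$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonmonotone Armijo method for minimizing an expectation is analyzed. Iteration $i$ uses one fresh sample of size $n(i)\to\infty$ for both the direction and the step. The integrand is $C^2$ with locally uniform bounds. Krejić and Lončar proved that bounded runs converge with zero upper density to stationary points. We remove their boundedness and summability requirements and then strengthen the conclusion. Suppose that the objective satisfies a Kurdyka–Łojasiewicz inequality, nearby stationary points are joined by short stationary curves, and the noise is nondegenerate. If the sample sizes are nondecreasing, $n(i)=O(\log^2 i)$, and the tolerances decay at a mild rate, then almost every bounded run converges with zero upper density to *local minimizers*. No strict saddle property is needed. The order $\log^2 i$ is sharp in this class. For all Armijo parameters and every nondecreasing schedule with $n(i+1)/n(i)\to1$ and $n(i)/\log^2 i\to\infty$, there is a problem on which the method converges to a saddle point with positive probability.

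*Keywords.* zero upper density convergence, sample average approximation, degenerate saddle point

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^p} f(x),\qquad f(x)=E(g(x,\omega)), \tag{1}$$

in which $f$ is accessible only through sampling. At iteration $i$ it is replaced by the average

$$G_i(x)=\frac1{n(i)}\sum_{j=1}^{n(i)}g(x,\omega_{i,j}) \tag{2}$$

over a new sample, and one line search step is performed on $G_i$. The schedule $\{n(i)\}$ is fixed in advance. We ask how this schedule affects the kind of point that the method finds.

Wardi [17] proved that steepest descent with Armijo steps approaches stationarity outside a set of iterations of zero upper density. Krejić and Lončar [8, Theorem 3.2] extended this to the nonmonotone rule of Li and Fukushima [12] and to inexact directions. Their theorem applies to bounded runs, with summable nonmonotonicity terms $\epsilon_i$ and direction errors $o(\epsilon_i)$. They leave open whether the last condition can be weakened. Complexity bounds for stochastic line searches are given in [7, 13, 16]. For cumulative samples of arbitrarily slow growth, Atenas et al. [3] prove that all accumulation points of bounded runs are stationary. For general nonconvex objectives, these are first order guarantees.

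Saddle avoidance has mostly been studied for steps that do not depend on the current sample, and it usually requires a direction of negative curvature; see [14] and the recent work [15]. Third order saddles are treated in [2] by using third derivatives. The result closest to ours is due to Azizian, Iutzeler, Malick and Mertikopoulos [4, Theorem 2]. They show that invariant measures of constant step stochastic gradient descent give vanishing mass to non-minimizing stationary components as the step tends to zero. This does not cover the present method, whose steps need not vanish, whose sample size changes, and whose step is correlated with its direction.

Our main contribution is Theorem 3.2. Its first part obtains the conclusion of [8] when the tolerances merely tend to zero, and it covers unbounded runs. Its other parts require a geometric condition that holds for all analytic and semialgebraic objectives, nondegenerate noise, a nondecreasing schedule and mildly decaying tolerances. For bounded runs they replace stationary points by local minimizers whenever $n(i)=O(\log^2 i)$. Theorem 4.1 shows that this order cannot be increased under the same assumptions, because the correlation between step and direction can hold the iterates at a saddle. The example is $C^2$ but not analytic, and we do not decide whether analytic problems allow faster growth.

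Several classical ideas enter the proofs. The comparison of escape and return probabilities comes from Freidlin–Wentzell theory [5], as in [4]. The length estimate for descent curves is that of Łojasiewicz and Kurdyka [9]; its connection with local minimality appears in [1]. The Borel–Cantelli argument for superlogarithmic samples is standard [6], and so is the perturbed Lyapunov function technique [11] of Section 4.

## 2. Preliminaries

**Definition 2.1.** The upper density of $J\subset\mathbb N$ is $ud(J)=\limsup_{N\to\infty}|J\cap[1,N]|/N$.

We write $B(x,r)$ for a closed ball, $\mathcal S=\{x:\nabla f(x)=0\}$ and $\sigma_i=n(i)^{-1/2}$. The first assumption combines Assumptions A2 and A3 of [8].

**Assumption A1.** Each $g(\cdot,\omega)$ is $C^2$. For every compact $\Gamma$ there is $K$ such that $|g|+\|\nabla_xg\|+\|\nabla_x^2g\|\le K$ on $\Gamma\times\Omega$.

Then $f$ is $C^2$, it obeys the same bounds, and $\nabla f=E(\nabla_xg)$. The covariance matrix $\Sigma(x)$ of $\nabla_xg(x,\omega)$ is continuous.

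**Assumption A2.** Every $\bar x\in\mathcal S$ has the following properties.

(i) There is a continuous function $\Psi$ on some interval $[0,\eta_0)$, with $\Psi(0)=0$ and a positive continuous derivative on $(0,\eta_0)$, such that
$$\Psi'(|f(x)-f(\bar x)|)\,\|\nabla f(x)\|\ge1$$
for all $x$ near $\bar x$ with $f(x)\ne f(\bar x)$.

(ii) For each $\ell>0$, all points of $\mathcal S$ sufficiently near $\bar x$ are joined to $\bar x$ by a curve in $\mathcal S$ of length less than $\ell$.

This holds if the restrictions of $f$ to balls are definable in an o-minimal structure, in particular if $f$ is analytic or semialgebraic. Indeed, (i) is Kurdyka's inequality [9]. By [10], a definable set is a finite union of sets in which inner and Euclidean distances are comparable. Every such piece of $\mathcal S$ that comes sufficiently near $\bar x$ has $\bar x$ in its closure. Joining points of the piece that converge geometrically to $\bar x$ gives (ii).

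Under A2, $f$ has finitely many stationary values on each ball and is constant on each connected component of $\mathcal S$. Any two points of a component are joined by a rectifiable curve in $\mathcal S$.

**Definition 2.2.** A component of $\mathcal S$ is *minimizing* if all its points are local minimizers of $f$.

Under A2, a minimizing component at level $c$ is both open and closed in $\{f\le c\}$. To see openness, note that nearby points of $\{f\le c\}$ are again local minimizers, and apply A2(ii). Hence, if the sublevel sets of $f$ are connected, a minimizing component consists of global minimizers.

**Assumption A3.** $\Sigma(x)$ is positive definite at every $x\in\mathcal S$ that is not a global minimizer.

The noise may be discrete. One can always enforce A3 without changing $f$, by adding $\langle\xi,x\rangle$ to $g$, with $\xi$ independent and uniform on a small centered cube.

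Two standard facts will be used.

**(F1)** If $ud(I_k)=0$ for $k=1,2,\dots$, there is $J$ with $ud(J)=0$ such that every $I_k\setminus J$ is finite. One takes the union of sufficiently remote tails of the $I_k$.

**(F2)** Let $Y_i\ge0$ be $\mathcal F_{i+1}$-measurable for a filtration $\{\mathcal F_i\}$. If $E(Y_i^2|\mathcal F_i)\le c_i$ for constants $c_i\to0$, then $\sum_{i\le N}Y_i=o(N)$ with probability one (w.p.1). This follows from the martingale strong law.

## 3. The Nonmonotone Line Search Method

The method is that of [8], without the requirement $\sum\epsilon_i<\infty$.

**Algorithm 3.1.** *Input:* $x_0\in\mathbb R^p$, $\alpha,\beta\in(0,1)$, and deterministic sequences $n(i)\in\mathbb N$, $\epsilon_i>0$. For $i=0,1,\dots$:

*Step 1.* Generate $n(i)$ independent copies of $\omega$ and form $G_i$.

*Step 2.* Select a direction $h_i$.

*Step 3.* Let $t_i$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
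$$G_i(x_i-th_i)-G_i(x_i)\le-\alpha t\|h_i\|^2+\epsilon_i, \tag{3}$$
and put $x_{i+1}=x_i-t_ih_i$.

Let $\mathcal F_i$ be the history before iteration $i$. The $i$th sample is independent of $\mathcal F_i$, and both it and $h_i$ are $\mathcal F_{i+1}$-measurable. We assume that, for a deterministic sequence $\delta_i\to0$,

$$n(i)\to\infty,\qquad \epsilon_i\to0,\qquad \|h_i-\nabla G_i(x_i)\|\le\delta_i\ \text{ for all large } i,\text{ w.p.1}. \tag{4}$$

The hypotheses of [8] give (4) with $\delta_i=\epsilon_i$. For local minimality we also require that

$$n(i)\text{ is nondecreasing},\qquad \sum_{i\le N}n(i)^{3/2}(\epsilon_i+\delta_i^2)=o(N). \tag{5}$$

When $n(i)=O(\log^2i)$, the second condition holds for the tolerances of [8]. It also holds if $\epsilon_i+\delta_i=O(i^{-c})$ for some $c>0$.

**Theorem 3.2.** *Assume A1 and (4).*

*(a) W.p.1 there is a set $J$ with $ud(J)=0$ such that every accumulation point of $\{x_i\}_{i\notin J}$ is stationary.*

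*Assume also A2, A3 and (5). Then the following statements hold for almost every bounded run.*

*(b) If $n(i)=O(\log^2i)$, then $J$ can be chosen so that all these accumulation points are local minimizers.*

*(c) If $n(i)=o(\log^2i)$, then $J$ can be chosen so that they all lie in minimizing components. In particular, they are global minimizers if the sublevel sets of $f$ are connected.*

*(d) If $n(i)=o(\log^2i)$ and $n(i)/\log i\to\infty$, then (c) holds with $J=\emptyset$.*

For bounded runs, (a) says that $\nabla f(x_i)\to0$ outside $J$, so it contains [8, Theorem 3.2]. Boundedness is automatic, for example, if $g=\lambda\|x\|^2/2+g_0$ with $0<\lambda\le1$ and $\|\nabla_xg_0\|\le M$. In that case $\|x_{i+1}\|\le(1-\lambda t_i)\|x_i\|+t_i(M+\delta_i)$ for large $i$.

In the proofs we may assume that the bound on $h_i$ in (4) holds surely for $i\ge i_0$, with $i_0$ deterministic. Indeed, modify the method by using exact sample gradients from the first violation after $i_0$ onward. Almost every run agrees with one of these countably many modifications. All indices below are at least $i_0$.

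Put $a=\min\{\alpha,1-\alpha\}/8$. For $r\in(0,1]$ let $\rho_i=\max\{\|\nabla f(x_i)\|,r\}$. Call iteration $i$ *$r$-accurate* if
$$\|\nabla G_i-\nabla f\|\le a\rho_i\quad\text{on }B(x_i,2\rho_i).$$

**Lemma 3.3.** *Assume A1 and (4). For every ball $\Gamma$ there are $C,\kappa,\tau,b>0$ such that the following hold when $x_i\in\Gamma$ and $r\in(0,1]$.*

*(i) Given $\mathcal F_i$, iteration $i$ fails to be $r$-accurate with probability at most $Ce^{-\kappa n(i)r^2}$.*

*(ii) If $2\delta_i/(1-\alpha)\le\|h_i\|\le2\max\{1,\|\nabla f(x_i)\|\}$, then $t_i\ge\tau$.*

*(iii) Suppose that iteration $i$ is $r$-accurate, $\delta_i\le ar$ and $\epsilon_i\le br^2$. Then $\|x_{i+1}-x_i\|\le2\rho_i$ and*
$$f(x_{i+1})-f(x_i)\le\begin{cases}-b\|\nabla f(x_i)\|^2,&\|\nabla f(x_i)\|\ge r,\\ r^2,&\text{otherwise.}\end{cases}$$

*Proof.* Enlarge the radius of $\Gamma$ by $2\max\{1,\sup_\Gamma\|\nabla f\|\}$, and let $K\ge1$ be the constant of A1 for the enlarged ball.

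(i) The error $\nabla G_i-\nabla f$ is $2K$-Lipschitz there. The ball $B(x_i,2\rho_i)$ has an $a\rho_i/(4K)$-net whose cardinality does not depend on $\rho_i$. By Hoeffding's inequality in each coordinate, the error at a net point exceeds $a\rho_i/2$ with probability at most $2pe^{-\kappa n(i)\rho_i^2}$. A union bound gives (i).

(ii) Taylor's formula gives
$$G_i(x_i-th_i)-G_i(x_i)\le-t\|h_i\|^2+t\delta_i\|h_i\|+Kt^2\|h_i\|^2/2 .$$
So (3) holds for $t\le(1-\alpha)/K$, and we take $\tau=\beta(1-\alpha)/K$.

(iii) Put $b=\alpha\tau/16$. We have $\|h_i-\nabla f(x_i)\|\le2a\rho_i$, so $\|h_i\|\le2\rho_i$. Integrating the gradient error along the step and using (3), we get
$$f(x_{i+1})-f(x_i)\le-\alpha t_i\|h_i\|^2+a\rho_it_i\|h_i\|+\epsilon_i .$$
If $\|\nabla f(x_i)\|<r$, the right side is at most $(2a+b)r^2\le r^2$. Otherwise $\|h_i\|\ge\rho_i/2$ and (ii) applies. The right side is then at most $-3\alpha\tau\rho_i^2/16+b\rho_i^2\le-b\rho_i^2$. □

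**Lemma 3.4.** *Assume A1, A2 and (4).*

*(i) Let $\Gamma$ be a ball and $c'\notin f(\mathcal S\cap\Gamma)$. There is $r\in(0,1]$ such that, for all large $i$, an $r$-accurate iteration with $x_i\in\Gamma$ and $f(x_i)\le c'$ gives $f(x_{i+1})\le c'$.*

*(ii) If $n(i)/\log i\to\infty$, then the accumulation points of almost every bounded run lie in a single component of $\mathcal S$.*

*Proof.* For (i), choose $r$ so that $\|\nabla f\|\ge r$ on $\Gamma\cap\{c'-r^2\le f\le c'\}$, and apply Lemma 3.3(iii).

For (ii), consider runs contained in $\Gamma$. By the Borel–Cantelli lemma, w.p.1 all late iterations are $r$-accurate, for each rational $r\in(0,1]$. By (i), no $c'\notin f(\mathcal S\cap\Gamma)$ lies strictly between $\liminf f(x_i)$ and $\limsup f(x_i)$. Thus $f(x_i)$ converges. Lemma 3.3(iii) now gives $\nabla f(x_i)\to0$ and $x_{i+1}-x_i\to0$. The set of accumulation points is therefore a connected subset of $\mathcal S$. □

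Thus returning above a lower, nonstationary level requires an event of probability $e^{-\mathrm{const}\cdot n}$. The next lemma shows that escaping downward has probability at least $e^{-\mathrm{const}\cdot\ell\sqrt n}$, where $\ell$ is a length.

**Lemma 3.5.** *Assume A1–A3 and (4). Let a curve in $\mathcal S$ of length $\ell_0\ge0$ join $\bar x$ to a point $x^*$ that is not a local minimizer, and put $c=f(\bar x)$. There are $q,\gamma\in(0,1)$ such that, for every $\ell>\ell_0$, there are $\eta>0$, $n_0$ and an open neighborhood $U$ of $\bar x$ with the following property.*

*Let $n\ge n_0$ and $T=\lceil\ell\sqrt n/\gamma\rceil$. If $n(j)=n$ and $\epsilon_j+\delta_j^2\le\gamma/n$ for $i\le j\le i+T$, then*
$$P\Big(\min_{i\le j\le i+T}f(x_j)\le c-\eta\ \Big|\ \mathcal F_i\Big)\ge q^T\quad\text{on }\{x_i\in U\}.$$

*Proof.* No point of the curve is a global minimizer. Choose $R\in(0,1]$ so that $\Sigma$ is positive definite on the closed $R$-neighborhood $\mathcal N$ of the curve, and so that A2(i) holds on $B(\bar x,R)$ and $B(x^*,R)$. Take the constants of Lemma 3.3, including $K$, for a ball containing $\mathcal N$.

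Fix $\mu\in(0,\tau/8]$ with $2\mu+2K\mu^2\le b$. Then fix $A\ge\max\{2K,1/\mu\}$ with $Ce^{-\kappa A^2}\le1/2$. Put $\sigma=n^{-1/2}$, and take $n_0\ge A^2$. Choose $\gamma\le\mu$ so small that the hypothesis implies $\epsilon_j\le b\sigma^2$ and $\delta_j\le\min\{a,(1-\alpha)/32\}\sigma$.

We steer a companion point $y$ that satisfies $\|x_j-y\|\le\sigma$. Suppose that $x_j\in\mathcal N$, and put $\rho=\|\nabla f(x_j)\|$.

*Small gradient: $\rho<A\sigma$.* Write $y-x_j=\|y-x_j\|v$ with $\|v\|=1$, and consider the event
$$\|\nabla G_j(x_j)+\sigma v/4\|<\sigma/32 .$$
It asks the normalized sampling error to lie in a ball of radius $1/32$ whose center has norm at most $A+1$. The Gaussian laws with mean zero and covariance $\Sigma(x)$, $x\in\mathcal N$, give all such balls probability at least some $2q>0$. Hence the event has conditional probability at least $q$ for all large $n$. Otherwise, a convergent subsequence of points and centers would contradict the central limit theorem for bounded triangular arrays.

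On this event $\|h_j+\sigma v/4\|\le\sigma/16$, so $t_j\ge\tau$ by Lemma 3.3(ii). Consequently
$$\|x_{j+1}-y\|\le\big|\|y-x_j\|-t_j\sigma/4\big|+t_j\sigma/16\le(1-\mu)\sigma .$$
Thus *any* $y^+\in B(y,\mu\sigma)$ can be the next companion, whichever step the line search has chosen.

*Large gradient: $\rho\ge A\sigma$.* With conditional probability at least $1/2\ge q$, the iteration is $A\sigma$-accurate. Take $y^+=x_{j+1}$. Then $\|y^+-y\|\le3\rho$ and $f(y^+)\le f(x_j)-b\rho^2$. On $B(y,\mu\rho)\subset B(x_j,2\mu\rho)$, Taylor's formula gives $f\ge f(x_j)-b\rho^2\ge f(y^+)$.

*Two kinds of moves.* If $y\in\mathcal S$, then $\rho\le K\sigma$ and the gradient is small. We can then *slide* $y$ a distance up to $\mu\sigma$ along a curve in $\mathcal S$.

From any $y$ we can make a *descent move*. For a small gradient, put $s=\mu\sigma$ and let $y^+$ minimize $f$ on $B(y,s)$. For a large gradient, put $s=\mu\rho$ and take $y^+$ as above. In both cases, for $z\in\{\bar x,x^*\}$,
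$$f(y^+)\le\min_{B(y,s)}f,\qquad s\ge\mu\sigma,\qquad \|y^+-y\|\le\frac{3s}\mu\le3K(\sigma+\|y-z\|). \tag{6}$$

By (6), there is $R_1\in(0,R/2)$ such that $y^+$ and $B(y,s)$ lie in $B(z,R)$ whenever $y\in B(z,R_1)$ and $n$ is large. Let $\Psi$ belong to $z$, and put $u=\operatorname{sign}(f-c)\Psi(|f-c|)$. Along the unit speed steepest descent curve from $y$, the function $u$ decreases at rate at least one while $f\ne c$. So (6) gives
$$u(y^+)\le u(y)-s\qquad\text{if }f(y^+)>c\text{ or }f(y)<c .$$

Consider a string of descent moves from $y_0$ whose points all lie in $\{f>c\}$, or all lie in $\{c-2\eta<f<c\}$. Put $\Phi=\Psi(f(y_0)-c)$ in the first case and $\Phi=\Psi(2\eta)$ in the second. If $\|y_0-z\|+3\Phi/\mu\le R_1$, induction shows that the string stays in $B(z,R_1)$ and that $\sum s\le\Phi$. Therefore
$$\text{it has at most }\Phi\sqrt n/\mu\text{ moves and length at most }3\Phi/\mu. \tag{7}$$

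*The route.* Fix $0<\zeta<\min\{(\ell-\ell_0)/4,R/2\}$. Choose $\eta$ so that $\Psi(2\eta)\le\min\{\zeta,\mu R_1/6\}$ for both choices of $z$. Start from $y=x_i$.

1. Make descent moves while $f(y)>c$. By (6) and (7), for small $U$ and large $n$ this takes at most $\zeta\sqrt n/\mu+1$ moves and ends as near $\bar x$ as we wish.
2. If the endpoint is a local minimizer at level $c$, slide to $\bar x$ along a curve of length less than $\zeta$, given by A2(ii), and then slide to $x^*$. This takes at most $(\ell_0+\zeta)\sqrt n/\mu+3$ moves. Otherwise skip this stage.
3. Now $y$ is as near $\bar x$ or $x^*$ as we wish. Either $f(y)<c$, or $f(y)=c$ and $y$ is not a local minimizer. In the latter case one descent move gives $f<c$. Continue with descent moves until $f(y)\le c-2\eta$. By (6) and (7), this stage takes at most $\zeta\sqrt n/\mu+2$ moves.

All choices can be made measurably. Use lexicographically first minimizers, and begin Stage 2 with one move into a countable dense subset of $\mathcal S$, so that countably many curves suffice.

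For large $n$, the route has at most $T$ moves and each starts with $x_j\in\mathcal N$. It ends with $f(x_j)\le c-2\eta+K\sigma\le c-\eta$. Each move succeeds with conditional probability at least $q$, and neither $q$ nor $\gamma$ depends on $\ell$. □

*Proof of Theorem 3.2.* (a) Fix a ball $\Gamma$ and $r\in(0,1]$, and let $I=\{i:x_i\in\Gamma,\ \|\nabla f(x_i)\|\ge r\}$. Fix an integer $L$. For large $i$ we have $\|x_{i+1}-x_i\|\le\|\nabla G_i(x_i)\|+1$. By A1, some deterministic ball $\Gamma'\supset\Gamma$ contains the $L$ iterates following any late visit to $\Gamma$.

Put $r'=\min\{r,L^{-1/2}\}$. By Lemma 3.3(i) and (F2), the iterations with $x_i\in\Gamma'$ that are not $r'$-accurate have zero upper density w.p.1. Divide $\mathbb N$ into blocks of length $L$, and consider a late block without such an iteration.

Between the first and last index of $I$ in this block, the iterates stay in $\Gamma'$. Each step raises $f$ by at most $1/L$, and each step indexed by $I$ lowers it by at least $br^2$. The total change is at least $-2K$. Here $b$ and $K$ belong to $\Gamma$, so they do not depend on $L$. The block thus contains at most $1+(2K+1)/(br^2)$ indices of $I$. Letting $L\to\infty$ gives $ud(I)=0$. Applying (F1) to countably many $\Gamma$ and $r$ proves (a).

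(b), (c) Fix a ball $\Gamma$. For (b), let $\bar x=x^*$ be a stationary point that is not a local minimizer, so that $\ell_0=0$. For (c), let $\bar x$ be any point of a non-minimizing component. Lemma 3.5 applies in both cases. We show that almost every run contained in $\Gamma$ visits a fixed neighborhood of $\bar x$ with zero upper density. Countably many such neighborhoods cover all these points $\bar x$, so (a) and (F1) then finish the proof.

Put $T_i=\lceil\ell\sqrt{n(i)}/\gamma\rceil$ and $w_i=q^{-T_i}$. We can choose $\ell>\ell_0$ so that
$$w_i\le i^{1/8}\quad\text{for all large }i. \tag{8}$$
In (b) we take $\ell$ small, and in (c) any $\ell>\ell_0$ will do. Take $\eta$ and $U$ from Lemma 3.5. Choose $c'\in(c-\eta,c)\setminus f(\mathcal S\cap\Gamma)$, shrink $U$ into $\{f>c'\}$, and take $r$ from Lemma 3.4(i). We discard the finitely many indices for which (8) or Lemma 3.4(i) is not yet valid.

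Call $i$ *regular* if it satisfies the hypotheses of Lemma 3.5 with $n=n(i)$. This property is deterministic. Up to time $2N$ the sample size changes $O(\log^2N)$ times, and each change makes $O(\log N)$ indices irregular. An index $j$ with $\epsilon_j+\delta_j^2>\gamma/n(j)$ makes at most $T_j+1=O(n(j)^{3/2}(\epsilon_j+\delta_j^2))$ indices irregular. By (5), the irregular indices have zero upper density.

For regular $i$, let $E_i$ be the event that $x_i\in U$ and $f(x_j)\le c'$ for some $j\in[i,i+T_i]$. Define
$$D_i=1-\mathbf 1_{E_i}/P(E_i|\mathcal F_i)\quad\text{on }\{x_i\in U\},$$
and $D_i=0$ elsewhere. For irregular $i$, put $E_i=\emptyset$ and $D_i=0$. Then $|D_i|\le w_i$, $E(D_i|\mathcal F_i)=0$, and $D_i$ is $\mathcal F_{i+T_i}$-measurable. Hence
$$E\Big(\sum_{i\le N}D_i\Big)^2\le(2T_N+1)N^{5/4}.$$
By Chebyshev's inequality and the Borel–Cantelli lemma, w.p.1 along $N=2^k$,
$$|\{i\le N:x_i\in U\}|\le\sum_{i\le N}w_i\mathbf 1_{E_i}+o(N). \tag{9}$$

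Consider a run contained in $\Gamma$. Cut $[1,N]$ into intervals after each iteration that is not $r$-accurate and at each change of sample size. By Lemma 3.4(i), once $f\le c'$ within an interval, the run cannot return to $U$ in that interval. So an interval ending at $j$ contributes at most $(T_j+1)w_j$ to the sum in (9).

The intervals ending at a change of sample size, or at $N$, contribute $O(N^{1/8}\log^3N)$ in total. The others contribute at most $\sum_{j\le N}Y_j$, where
$$Y_j=(T_j+1)w_j\mathbf 1\{x_j\in\Gamma,\ \text{iteration }j\text{ is not }r\text{-accurate}\}.$$
Lemma 3.3(i) gives
$$E(Y_j^2|\mathcal F_j)\le\exp\big(O(\sqrt{n(j)})-\kappa r^2n(j)\big)\to0 .$$
By (F2), the right side of (9) is $o(N)$. The left side is nondecreasing in $N$, so the estimate along powers of two suffices.

(d) By Lemma 3.4(ii), all accumulation points lie in one component of $\mathcal S$. By (c), this component is minimizing. □

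## 4. Sharpness of the Sample Size Condition

**Theorem 4.1.** *Let $\alpha,\beta\in(0,1)$. Let $n(i)$ be nondecreasing, with $n(i+1)/n(i)\to1$ and $n(i)/\log^2i\to\infty$. There is a problem in the variables $x=(y,z)\in\mathbb R^2$ that satisfies A1–A3 and has the following properties.*

*The objective is coercive. Its only stationary points are a global minimizer and the origin, which is not a local minimizer. If $h_i=\nabla G_i(x_i)$ and $\epsilon_i=O(n(i)^{-2})$, then $P(x_i\to0)>0$ for every starting point with $y_0\le0$.*

These choices satisfy (4) and (5). They include $\epsilon_i=2^{-i}$, because $n(i)=e^{o(i)}$.

*Proof.* We place the curvature in $z$ exactly at the acceptance limit of the unit step. A small one-sided perturbation then causes rare rejections. These are correlated with the noise in $y$, and they push $y$ away from the descending side of the saddle. Constants in this proof are unrelated to those of Section 3.

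**The problem.** Put
$$\lambda=2(1-\alpha),\qquad m=1-\lambda\in(-1,1),\qquad L_i=\log((i+2)n(i)),\qquad d_i=(\sigma_iL_i)^{1/3}.$$
The growth assumption gives $d_i\to0$. Fix $w_0>0$ with $\lambda+w_0<\min\{2,\lambda/\beta\}$.

Choose a continuous nondecreasing $w:[0,\infty)\to[0,w_0]$, vanishing only at $0$, such that $w(\sigma_i)\ge d_i$ for large $i$ and
$$w(Az)\le\sqrt A\,w(z)\quad(A\ge1),\qquad \lim_{z\downarrow0}\frac{w(Az)}{w(z)}=1\quad(A>0). \tag{10}$$
To construct it, take $r_k>0$ with $r_{k+1}\le4^{-k-1}r_k$, so small that $\sigma_i\le r_k$ implies $d_i\le2^{-k-1}w_0$. Set $w(r_k)=2^{-k}w_0$, interpolate $\log w$ linearly in $\log z$, and put $w=w_0$ beyond $r_0$. The interpolation slopes are at most $1/2$ and tend to zero.

Let $b_i=w(\sigma_i)^{3/2}$. Then $b_i\to0$, the sequence $b_i/\sigma_i$ is nondecreasing, and
$$\frac{b_{i+1}}{b_i}\to1,\qquad \sqrt{\sigma_i}=o(b_i),\qquad \frac{b_id_i}{\sigma_iL_i}\ge d_i^{-1/2}\to\infty, \tag{11}$$
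where the inequality holds for large $i$.

Since $d_i\to0$, there is also a continuous nondecreasing $\nu:[0,\infty)\to[0,\lambda/4]$, vanishing only at $0$, with $\nu(2d_i)\le\sigma_i^2$. Define $V$ by
$$V(0)=V'(0)=0,\qquad V''(y)=-\operatorname{sign}(y)\,\nu(|y|)\quad(y\le1).$$
Extend $V$ to a coercive $C^2$ function with $|V''|\le\lambda/4$ whose derivative has exactly one further zero, which is simple. Let $\psi\in C^2$ vanish for $z\le0$ and satisfy $\psi''=w$ for $z>0$. Put
$$f(y,z)=V(y)+\lambda z^2/2+\psi(z),\qquad g=f-\xi z+(\zeta+\kappa\xi)y .$$
Here $\xi,\zeta$ are independent and take the values $-2,0,2$ with probabilities $1/8,3/4,1/8$. The constant $\kappa>0$ is fixed below.

Assumptions A1, A2(ii) and A3 are immediate, and so is A2(i) at the nondegenerate minimizer. To check A2(i) at the origin, let $\Psi_1$ be the inverse of $|V|$ on $[0,1]$, which is concave. If $|V(y)|\ge|f|/2$, then $\|\nabla f\|\ge1/\Psi_1'(|f|/2)$. Otherwise $z^2\ge|f|/2$ and $\|\nabla f\|\ge\lambda\sqrt{|f|/2}$. So $\Psi(s)=2\Psi_1(s/2)+2\sqrt{2s}/\lambda$ works.

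**Pathwise bounds.** At iteration $i$, write the sample means of $\xi$ and $\zeta$ as $\sigma_iX$ and $\sigma_iY$, and put $H=Y+\kappa X$. The variables $X,Y$ are independent, centered, of variance one, and sub-Gaussian uniformly in $i$. The direction has components
$$h_y=V'(y)+\sigma_iH,\qquad h_z=\lambda z+\psi'(z)-\sigma_iX .$$
Since $\beta(\lambda+w_0)<\lambda$, we always have $t_i\in\{1,\beta\}$. Hence, for some $\varrho<1$,
$$|z_{i+1}|\le\varrho|z_i|+\sigma_i|X|,\qquad\text{and}\qquad y_{i+1}\le y_i/2-t_i\sigma_iH\ \text{ if }y_i\le0. \tag{12}$$

The sample means are bounded, so $|z_i|$ is bounded by a deterministic constant. Also $V'(y)\to-\infty$ as $y\to-\infty$, so a run that stays in $\{y\le0\}$ is bounded. By Lemma 3.4(ii), almost every such run converges to the origin. It remains to show that these runs have positive probability.

**Mean displacement.** Condition on $x_i=(y,\sigma s)$ with $-d\le y\le0$, dropping the index $i$. Constants $C$ and terms $o(1)$ are uniform in $y$ and $s$.

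The unit step leads from $z=\sigma s$ to $z'=\sigma(ms+X)-\psi'(z)$. Let
$$D=\psi(z')-\psi(z)-\psi'(z)(z'-z)\ge0,$$
and let $D_V$ be the corresponding Taylor remainder of $V$. By the choice of $\lambda$, the unit step is rejected exactly when
$$D+D_V>(1-\alpha)h_y^2+\epsilon_i. \tag{13}$$
Put $R=\sigma^{-1}\sqrt{D/(1-\alpha)}$ and $Q(u,s)=u_+^2-s_+^2-2s_+(u-s)\ge0$, where $u_+=\max\{u,0\}$. By (10), the function $\psi(\sigma u)/(\sigma^2w(\sigma))$ tends to $u_+^2/2$ locally uniformly, together with its first derivative. Using (10) also for the upper bound, we obtain
$$R^2\le Cw(\sigma)(1+|s|+|X|)^3,\qquad \lambda R^2/w(\sigma)\to Q(ms+X,s), \tag{14}$$
with uniform convergence for bounded $s$ and $X$.

We have $|h_y/\sigma-H|\le\sigma$ for large $i$, and $\epsilon_i/\sigma^2=O(\sigma^2)$. If $|h_y|\le d$, then also $|D_V|\le\sigma^2h_y^2/2$. So the event (13) differs from $\{|H|<R\}$ only when
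$$\big||H|-R\big|\le C\sigma(1+R)\quad\text{or}\quad|h_y|>d .$$
By the Berry–Esseen theorem, the distribution function of $Y$ is within $C\sigma$ of the standard normal one. Conditioning on $X$ for the first event, and using Chebyshev's inequality for the second, we bound their total probability by $C\sigma(1+|s|)^2+C\sigma^2/d^2$.

The increment is $\Delta y=-h_y+(1-\beta)h_y\mathbf 1\{\text{rejection}\}$. The Cauchy–Schwarz inequality and (11) therefore give
$$E(\Delta y)/\sigma=(1-\beta)E\big(H\mathbf 1\{|H|<R\}\big)+o(b)(1+|s|).$$
Let $Z$ be standard normal, with density $\phi$. The function $u\mathbf 1\{|u|<R\}$ has total variation $4R$. So the Berry–Esseen bound and Taylor's formula yield
$$\begin{aligned}E\big(H\mathbf 1\{|H|<R\}\,|\,X\big)&=\int_{-R}^Ru\,\phi(u-\kappa X)\,du+O(\sigma R)\\&=\tfrac23R^3\kappa X\phi(\kappa X)+O(\min\{R^3,R^4\})+O(\sigma R).\end{aligned}$$
By (14), the central limit theorem and the uniform moment bounds on $X$,
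$$\frac{|E(\Delta y)|}{\sigma b}\le C(1+|s|)^5,\qquad \frac{E(\Delta y)}{\sigma b}\to\chi(s):=c_0E\big(Q(ms+Z,s)^{3/2}\kappa Z\phi(\kappa Z)\big). \tag{15}$$
Here $c_0=\frac23(1-\beta)\lambda^{-3/2}$, and the convergence is uniform for bounded $s$.

**The sign of the drift.** The recursion $s\mapsto ms+Z$ has a centered normal invariant law of variance $1/(1-m^2)$. Let $S$ have this law, and put $F(u)=E\,Q(mS+u,S)^{3/2}$. The function $F$ is $C^1$, its derivative grows at most polynomially, and
$$F'(0)=3E\big(Q(mS,S)^{1/2}((mS)_+-S_+)\big)=\frac32E(S^2)\cdot\begin{cases}-(1-m)^2,&m\ge0,\\ m^2-\sqrt{1-2m},&m<0.\end{cases}$$
In both cases $F'(0)<0$. By dominated convergence, as $\kappa\to\infty$,
$$\kappa^2E\chi(S)=c_0\int\kappa\big(F(v/\kappa)-F(0)\big)\,v\,\phi(v)\phi(v/\kappa)\,dv\to c_0\phi(0)F'(0)<0 .$$
Fix $\kappa$ so that $E\chi(S)=-4c_1<0$.

**A Lyapunov function.** Let $\mathcal Pu(s)=E\,u(ms+Z)$ and $W(s)=\eta s^6+\sum_{k=0}^{M-1}\mathcal P^k\chi(s)$. Then
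$$\chi+\mathcal PW-W=\mathcal P^M\chi+\eta\big(E(ms+Z)^6-s^6\big).$$
The last polynomial has degree six and a negative leading coefficient. Choose $\eta>0$ so that the last term is at most $c_1$ for all $s$. The functions $\mathcal P^M\chi$ are $O(1+|s|^3)$ uniformly in $M$, and they tend to $-4c_1$ locally uniformly. So we can fix $M$ such that
$$\chi+\mathcal PW-W\le-2c_1\quad\text{on }\mathbb R. \tag{16}$$
The function $W=\eta s^6+O(1+|s|^3)$ is continuous and bounded below.

For $\theta\in(0,1]$ put $\Lambda_i=\theta b_i/\sigma_i$ and
$$\mathcal V_i=\exp(\Lambda_i\min\{y_i,0\})\,\big(1+\theta b_i^2W(z_i/\sigma_i)\big).$$
For large $i$ the second factor is at least $1/2$. We claim that, for a suitable $\theta$ and all large $i$,
$$E(\mathcal V_{i+1}|\mathcal F_i)\le\mathcal V_i+i^{-2}\quad\text{on }\{y_i\le0\}. \tag{17}$$
Since $\Lambda_i$ is nondecreasing, the first factor of $\mathcal V_{i+1}$ is at most $e^{\Lambda_iy_{i+1}}$.

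If $y_i<-d_i$, then (12) bounds the left side of (17) by $Cn(i)^3e^{-\Lambda_id_i/2}$. By (11), this is at most $i^{-2}$ for large $i$.

If $-d_i\le y_i\le0$, then $|\Lambda\Delta y|\le\theta b(1+|H|)$. Hence $Ee^{\Lambda\Delta y}\le1+\Lambda E(\Delta y)+C_1\theta^2b^2$, with $C_1$ independent of $\theta$. Fix $\theta$ with $C_1\theta\le c_1$, and write $s^+=z_{i+1}/\sigma_{i+1}$. Since $e^{\Lambda\Delta y}\to1$ in mean square, (11), (12) and the Cauchy–Schwarz inequality give
$$E(\mathcal V_{i+1})-\mathcal V_i\le\theta b^2e^{\Lambda y}\Big[\frac{E(\Delta y)}{\sigma b}+EW(s^+)-W(s)+c_1+o(1)(1+s^6)\Big].$$

By (12), (15) and $\sigma_i/\sigma_{i+1}\to1$, the bracket is at most $-\eta(1-\varrho^6-o(1))s^6+C(1+|s|)^5$. So it is negative for large $i$ when $|s|$ exceeds a fixed $s_0$.

For $|s|\le s_0$, the rejection probability tends to zero uniformly, by (14) and the Berry–Esseen bound. Thus $s^+-(ms+X)\to0$ in probability. With the moment bounds from (12), this gives $EW(s^+)\to\mathcal PW(s)$ uniformly. By (15) and (16), the bracket is at most $-c_1+o(1)$. This proves (17).

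**Conclusion.** Fix a large $I$. With positive probability, all sampled values of $\xi$ and $\zeta$ vanish before iteration $I-1$, and iteration $I-1$ draws only $(\xi,\zeta)=(0,2)$. On this event, (12) gives $y_i\le0$ for $i\le I$ and $y_I\le-2\beta$. Hence $\mathcal V_I\le Cn(I)^3e^{-2\beta\Lambda_I}$, which tends to zero as $I\to\infty$ by (11).

At the first $i\ge I$ with $y_i>0$ we have $\mathcal V_i\ge1/2$. By (17) and optional stopping, the conditional probability that such an index exists is at most
$$2\Big(\mathcal V_I+\sum_{i\ge I}i^{-2}\Big),$$
which is less than one for large $I$. So the run stays in $\{y\le0\}$ with positive probability. □

Theorems 3.2 and 4.1 together give an exact criterion for regular schedules.

**Corollary 4.2.** *Fix $\alpha,\beta\in(0,1)$, $h_i=\nabla G_i(x_i)$ and $\epsilon_i=2^{-i}$. Let $n(i)\to\infty$ be nondecreasing, with $n(i+1)/n(i)\to1$ and $n(i)/\log^2i\to L\in[0,\infty]$. The following are equivalent.*

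*(i) For every problem satisfying A1–A3 and every starting point, almost every bounded run admits a set $J$ with $ud(J)=0$ such that all accumulation points of $\{x_i\}_{i\notin J}$ are local minimizers.*

*(ii) $L<\infty$.*
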